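# A SHARP √N LIMIT ON THE TRACKING TIME OF DECENTRALIZED EQUILIBRIA IN LINEAR INTEGRAL CONTROL OF UNIFORM LOADS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kizilkale, Salhab and Malhamé coordinate electric space heaters through a mean field game in which a cost coefficient integrates the tracking error of the mean temperature. Their decentralized laws are ε-Nash when judged at time zero, and the equilibria they seek stay on target forever. We determine how long tracking and small incentives to deviate can coexist among $N$ heaters. We assume identical thermal parameters, a linear integrator, independent random initial temperatures, and strategies under which temperatures have bounded fourth moments. There is an explicit time $T_N$, proportional to $\sqrt N$, such that, as $N\to\infty$, all decentralized strategies whose incentives to deviate remain negligible beyond $T_N$ abandon the target and send the dwellings to the comfort limit. Observing a fixed panel of $o(N)$ dwellings does not postpone this. For gains below an explicit bound, every infinite population equilibrium reaches the target, and the fully decentralized strategies above hold it until $(1-o(1))T_N$. Whenever an on-target infinite population equilibrium exists, one broadcast of the exact initial average, combined with slow local integrators, removes the limit.

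## 1 Introduction

Large pools of thermal loads can absorb fluctuations of renewable generation, provided they can be coordinated without monitoring each device. Mean field games (MFGs) [4,6] offer a way to do this. Every device answers a precomputed population trajectory, and the resulting laws form an approximate Nash equilibrium when the pool is large.

Kizilkale, Salhab and Malhamé [5] add integral action to this method. Each heater is pushed toward a comfort limit by a *pressure* coefficient, the absolute value of the integrated tracking error of the pool. They prove that the infinite population game has an equilibrium [5, Theorem 4], and state that it yields decentralized ε-Nash laws [5, Theorem 6]. They call an equilibrium *desirable* if its mean temperature converges to the target. Subsequent work includes an inverse Nash design for thermostatic loads [7], and existence and uniqueness for an infinite population charging game with prices [1].

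The two guarantees sought in [5] concern different times. Desirability is a property of the remote future, which a discounted ε-Nash inequality does not see. An aggregator needs customers to have little reason to deviate for as long as the target is to be held. We therefore measure the gain from a deviation at the date when it starts, an idea taken from the contemporaneous ε-equilibria of Mailath, Postlewaite and Samuelson [8].

In this paper we find how far the ε-Nash theorem of [5] can be extended in this sense. We treat the uniform population and linear integrator simulated there, and allow nonlinear, history dependent and randomized strategies with bounded fourth moments of temperature. If deviating customers use local information only, tracking in approximate equilibrium cannot outlast an explicit time $T_N\asymp\sqrt N$. The constant is optimal whenever a desirable equilibrium exists. If deviating customers observe everything, as in [5], the laws of [5] remain approximately optimal over every period of length $o(\sqrt N)$, and no decentralized laws that track the target do so over a period of order $\sqrt N$.

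Two related phenomena are known. Nutz, San Martin and Tan [10] exhibit mean field equilibria of a stopping game that are not limits of finite population equilibria. Here, at low gain, the mean field prediction of tracking is correct for a long time and then fails abruptly. Tegling and Sandberg [12] show that measurement noise limits the scalability of a prescribed distributed integral controller. Our limit comes from incentives, applies to arbitrary local controllers, and is present without any process or measurement noise. We know of no earlier finite population lower bound for the game of [5].

Section 2 presents the model. Section 3 states the collapse theorem. Section 4 shows that it is sharp and identifies information that removes it. Section 5 evaluates the bound on the example of [5], and Section 6 concludes. Proofs are in the appendices.

We write $\|\cdot\|_k$ for the $L^k(\mathbb P)$ norm, $o_2(1)$ for a term that tends to zero in $L^2$ as $N\to\infty$, and $x^\pm=\max(\pm x,0)$. The variable $Z$ is standard normal. Constants $C,c>0$ do not depend on $N$, on the agent or on time. Filtrations are complete and right continuous.

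## 2 ELECTRIC SPACE HEATER MODELS

### 2.1 The Finite Population Game

We consider the energy release problem of [5] and measure temperatures from the lower comfort limit, so that **the comfort limit is $0$**. Heater $i$ has dynamics and cost

$$dx^i_t=[-a(x^i_t-\xi_i)+bu^i_t]\,dt+\sigma\,dw^i_t,\qquad x^i_0=\xi_i,$$

$$J_i=\tfrac12\,\mathbb E\int_0^\infty e^{-\delta t}\big[q_t(x^i_t)^2+q^{x_0}(x^i_t-\xi_i)^2+r(u^i_t)^2\big]dt .$$

With $x^{(N)}=N^{-1}\sum_i x^i$ and target $y$, the pressure is

$$q_t=|p_t|,\qquad p_t=\mu\int_0^t(x^{(N)}_s-y)\,ds. \tag{1}$$

As in [5], a control is admissible if $\mathbb E\int_0^\infty e^{-2\delta t/3}(u^i_t)^2dt<\infty$. The following assumption holds throughout.

**A1:** $a,b,r,\delta,\mu>0$ and $q^{x_0},\sigma\ge0$. The $\xi_i$ are i.i.d., with finite moments of all orders, mean $\bar\xi>y>0$ and standard deviation $\sigma_0>0$. The $w^i$ are independent Wiener processes, independent of the $\xi_i$.

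Put $\beta=b^2/r$ and $\kappa=a(a+\delta)+\beta q^{x_0}$, and let $\nu_0>0$ solve $\nu_0(\nu_0+\delta)=\kappa$. We use the drift $v^i=-a(x^i-\xi_i)+bu^i$ as the control, which leaves the admissibility condition unchanged. Itô's formula for $e^{-\delta t}(x^i_t-\xi_i)^2$ gives

$$2\beta J_i=\mathbb E\int_0^\infty e^{-\delta t}\big[(v^i_t)^2+\kappa(x^i_t-\xi_i)^2+\beta q_t(x^i_t)^2\big]dt-\frac{a\sigma^2}{\delta}. \tag{2}$$

### 2.2 Information and Regret

The private data of agent $i$ are $\omega_i=(\xi_i,w^i,U_i)$, where $U_i$ is an independent uniform variable available for randomization. Let $\mathcal F^i_t$ be generated by $\xi_i$, $U_i$ and $(w^i_s)_{s\le t}$, and let $\mathcal F_t=\bigvee_i\mathcal F^i_t$.

A profile of admissible controls is **decentralized** if each $u^i$ is $\mathcal F^i$-progressive.

Following a suggestion in [5], we also let the aggregator observe a sample. Fix a panel $S$ of $o(N)$ agents. Let $\mathcal P$ be generated by $(\omega_j)_{j\in S}$ and by any randomness independent of all the $\omega_i$. The broadcasts generate an arbitrary filtration $\mathcal G_t\subset\mathcal P$. A profile is **sampled** if the panel's controls are $\mathcal P$-measurable and $u^i$ is $\mathcal G\vee\mathcal F^i$-progressive for $i\notin S$. Decentralized profiles are the case where $S$ is empty and $\mathcal P$ is trivial.

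A *family* is a sequence of profiles with $N\to\infty$. We impose a weak comfort requirement on families.

**A2:** $\sup_{N,i,t}\mathbb E|x^i_t|^4<\infty$.

**Definition 1.** The *regret at time $t$* is

$$\mathcal R_t=\max_{i\notin S}\ \sup_{\tilde u}\ e^{\delta t}\big[J_i(u^i,u^{-i})-J_i(\tilde u,u^{-i})\big],$$

where $\tilde u$ is admissible, is $\mathcal G\vee\mathcal F^i$-progressive, and equals $u^i$ on $[0,t]$. For an $\mathcal F$-progressive profile, the *informed regret* $\mathcal R^{\rm inf}_t$ is defined in the same way, over all agents and all $\mathcal F$-progressive $\tilde u$.

An exact Nash equilibrium in decentralized strategies has $\mathcal R_t=0$ for all $t$. Theorem 6 of [5] states that $\mathcal R^{\rm inf}_0\to0$ for the laws constructed there.

### 2.3 The Infinite Population Model

The best response to a given deterministic pressure $\hat q$ is $v=-\nu x+\chi\xi$, where $\nu\ge\nu_0$ and $\chi\in[0,\nu_0]$ solve

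$$\dot\nu=\delta\nu+\nu^2-\kappa-\beta\hat q,\qquad \dot\chi=(\delta+\nu)\chi-\kappa. \tag{3}$$

These are equations (7)–(9) of [5] in our variables. The resulting state is $\rho_t\xi_i+n^i_t$, with

$$\dot\rho=-\nu\rho+\chi,\quad\rho_0=1,\qquad dn^i=-\nu n^i\,dt+\sigma\,dw^i,\quad n^i_0=0. \tag{4}$$

We call $\rho$ the *response* to $\hat q$. A *fixed point* is a trajectory $\bar x=\bar\xi\rho$ in which $\rho$ is the response to $|p^\circ|$, where $p^\circ_t=\mu\int_0^t(\bar x_s-y)ds$. It is *desirable* if $\bar x_t\to y$.

The stationary response to a constant pressure $Q$, and the pressure that holds the target, are

$$\Gamma(Q)=\frac{\kappa}{\kappa+\beta Q},\qquad q^*=\frac{\kappa(\bar\xi-y)}{\beta y},\qquad \bar\xi\,\Gamma(q^*)=y .$$

## 3 LIFETIME ANALYSIS

### 3.1 Origin of the Obstruction

We begin with an informal explanation. While the pool is on target, agent $i$ wants to stay near $\Gamma(q^*)\xi_i$. The empirical mean then carries a persistent error of about $(y/\bar\xi)\sigma_0Z/\sqrt N$, which no agent knows and which (1) accumulates. Set

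$$\varsigma=\sqrt{\pi/2}\;q^*,\qquad T_N=\sqrt{\frac{\pi N}{2}}\;\frac{q^*\,\bar\xi}{\mu\,\sigma_0\,y},\qquad \Psi(m,Y)=\mathbb E\,|m+\varsigma YZ| . \tag{5}$$

At time $\tau T_N$ the expected pressure is about $\Psi(m,\tau)$, where $m$ is the mean of the integrator. The function $\Psi$ is even in $m$, is strictly increasing in $|m|$, and satisfies

$$\Psi(m,Y)\ge\max(|m|,\,q^*Y),\qquad \Psi(0,Y)=q^*Y\qquad(Y\ge0). \tag{6}$$

For $0\le\tau<1$, the equation $\Psi(m,\tau)=q^*$ has a unique positive solution $m^*(\tau)$, so lowering $m$ compensates for the growing uncertainty. For $\tau>1$ there is no solution. The expected pressure is then too high and the temperature falls below $y$. This makes $m$ negative, which raises the pressure further.

### 3.2 Collapse Theorem

We say that a family has **horizon $H$**, where $0<H<\infty$, if it satisfies A2 and $\sup_{t\le HT_N}\mathcal R_t\to0$. No rate of convergence is required. The next theorem, proved in Appendix B, shows that no such family escapes the mechanism above.

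**Theorem 1.** *For every gain $\mu>0$ and every sampled family with horizon $H$, the following statements hold.*

*i. The processes*
$$\tau\mapsto\frac1{yT_N}\int_0^{\tau T_N}x^{(N)}_t\,dt$$
*are tight in $\mathbf C[0,H]$. Every limit in law has the form $\min(\tau,\tau_0)$, with a possibly random $\tau_0\in[0,\min(1,H)]$.*

*ii. If $1<\tau<H$, then $\max_{i\notin S}\mathbb E|x^i_{\tau T_N}|^2\to0$.*

*iii. If the family is decentralized and $\sup_{t\ge0}\mathcal R_t\to0$, then for every $\tau>1$,*
$$\sup_{t\ge\tau T_N}\ \max_i\int_t^{t+1}\mathbb E|x^i_s|^2ds\to0 .$$

On the time scale $\sqrt N$, the pool is thus on target on average until $\tau_0T_N$, and at the comfort limit afterwards.

**Remark 1.** By (iii) and an argument by contradiction, for each value of the bound in A2 there are $\epsilon>0$ and $N_0$ with the following property. No decentralized profile with $N\ge N_0$ that obeys this bound and has $\sup_t\mathcal R_t\le\epsilon$ satisfies $\mathbb E x^{(N)}_t\to y$. In this class, large finite games have no desirable equilibrium.

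## 4 ATTAINING AND REMOVING THE BOUND

The results of this section are proved in Appendix C. Define
$$\mu_0=\frac{\nu_0^3}{32\,\beta\,\bar\xi}.$$

**Theorem 2.** *The following statements hold.*

*i. If $\bar x$ is a desirable fixed point and $H<1$, there is a decentralized family with horizon $H$ such that $\sup_{t\ge0}\|x^{(N)}_t-\bar x_t\|_2\to0$.*

*ii. For every $\mu$, there is a decentralized family that has every finite horizon.*

*iii. If $\mu\le\mu_0$, every fixed point is desirable. Moreover, every decentralized family with horizon $H$ satisfies*
$$\sup_{t_N\le t\le\tau T_N}\|x^{(N)}_t-y\|_2\to0\quad\text{whenever }\tau<\min(1,H)\text{ and }t_N\to\infty. \tag{7}$$

By (i), the constant in $T_N$ cannot be lowered at any gain that admits a desirable fixed point. The construction adds a common temperature offset of order $N^{-1/2}$ to the laws of [5]. By (ii), the collapse in Theorem 1(ii) occurs for some family at every gain. By (iii), at low gain all decentralized families with horizon $H>1$ collapse at the same time, to first order.

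Without process noise, this describes all exact equilibria, and A2 need not be assumed.

**Corollary 1.** *Let $\sigma=0$ and let the $\xi_i$ be bounded. For all large $N$, exact Nash equilibria in decentralized, possibly randomized, strategies exist. Every family of them satisfies A2, and hence the conclusions of Theorem 1 for every $H$. If $\mu\le\mu_0$, it also satisfies (7).*

We now turn to the fully informed deviations of [5].

**Theorem 3.** *The following statements hold.*

*i. For any fixed point, the laws $v^i=-\nu x^i+\chi\xi_i$ of [5] satisfy $\mathcal R^{\rm inf}_t\le C(1+t)^2/N$.*

*ii. If a decentralized family satisfies A2 and $\sup_{t\le HT_N}\mathcal R^{\rm inf}_t\to0$ for some $H>0$, then $\tau_0=0$ in Theorem 1(i). If $\mu\le\mu_0$, no such family exists.*

*iii. Let $\bar x$ be a desirable fixed point, and suppose that $x^{(N)}_0$ is broadcast at time zero. There are local laws that use no further communication, satisfy A2, and achieve*
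$$\sup_{t\ge0}\mathcal R^{\rm inf}_t\le CN^{-1/2},\qquad \sup_{t\ge0}\|x^{(N)}_t-\bar x_t\|_2\le CN^{-1/2}.$$

**Remark 2.** The theory of [5] uses only the law of the initial temperatures, whereas the practical architecture in [5, Fig. 2] also transmits $x^{(N)}_0$. Theorems 1 and 3 show that this difference matters. One exact reading of the whole pool permits an unlimited lifetime. Continuous observation of $o(N)$ dwellings does not improve even the constant in $T_N$.

## 5 NUMERICAL ILLUSTRATION

The example of [5] has $a=0.27/0.57$, $b=1/0.57$, $r=10$, $q^{x_0}=200$, $\delta=0.001$ and $\mu=1484$. Measured from 17°C, $\bar\xi=4$, $y=3$ and $\sigma_0=1$. Then $q^*\approx66.9$ and $T_N\approx0.0753\sqrt N$ hours.

| $N$ | $200$ | $10^4$ | $10^6$ |
|---|---|---|---|
| $T_N$ (hours) | 1.07 | 7.5 | 75 |

These are values of an asymptotic formula. Our error terms depend on $\delta$, and we do not claim that they are small at these population sizes. Here $\mu_0\approx12$, so Theorem 1 covers the gain of the example, while Theorem 2(iii) does not.

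The simulations of [5] are consistent with our results. Heaters that obey the laws of a desirable fixed point do keep their mean near $y$. What expires is their incentive to obey.

## 6 CONCLUDING REMARKS

An integrator in the cost accumulates the sampling error of a finite pool along with the tracking error. For uniform heaters, a linear integrator and temperatures with bounded fourth moments, this limits decentralized tracking in approximate equilibrium to the time (5).

The proof of collapse uses the absolute value in (1), and we have not treated other rectifiers, nonlinear integrators or several heater types. Two further questions remain open: which values of $\tau_0$ occur when $\mu>\mu_0$ and $H>1$, and whether exact decentralized equilibria satisfying A2 exist when $\sigma>0$.

## Appendix A. Preliminary results

Write
$$\langle f\rangle_t=\mathbb E\int_t^\infty e^{-\delta(s-t)}f_s\,ds,\qquad [f]_t=\langle f^2\rangle_t^{1/2}.$$
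Given a filtration $\mathcal K$, a *pressure* is a nonnegative $\mathcal K$-progressive process $\hat q$ with $\|\hat q_t\|_4\le C(1+t)$. We drop the agent index when possible. The first lemma is a scalar case of linear quadratic control with random coefficients [2]. We include a proof because $\hat q$ is unbounded.

**Lemma 1.** *For every pressure $\hat q$ there are $\mathcal K$-adapted processes $\nu\ge\nu_0$ and $\chi\in[0,\nu_0]$ that solve (3) up to $\mathcal K$-martingale increments, with $\|\nu_t\|_4\le C(1+t)$. The response defined by (4) lies in $[0,1]$, and $\nu$ is bounded if $\hat q$ is.*

*Suppose that $\mathcal K_\infty$ is independent of $\omega_i$. Let $v$ be an admissible $\mathcal K\vee\mathcal F^i$-progressive control whose state has bounded fourth moments, and put $h=v+\nu x-\chi\xi$. Then*
$$\langle v^2+\kappa(x-\xi)^2+\beta\hat qx^2\rangle_t=c_t+[h]_t^2, \tag{A.1}$$
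*where $c_t$ does not depend on the control after time $t$.*

**Proof.** Put $\alpha=\delta+2\nu_0$. We seek $\nu=\nu_0+\eta$, with $\eta\ge0$ and
$$\eta_t=\mathbb E\Big[\int_t^\infty e^{-\alpha(s-t)}(\beta\hat q_s-\eta_s^2)\,ds\,\Big|\,\mathcal K_t\Big]. \tag{A.2}$$
If $\beta\hat q\le\alpha B$ for a constant $B$, the map
$$\eta\mapsto\mathbb E\Big[\int_t^\infty e^{-(\alpha+2B)(s-t)}(\beta\hat q_s+2B\eta_s-\eta_s^2)\,ds\,\Big|\,\mathcal K_t\Big]$$
preserves $[0,B]$-valued processes. It is monotone in $\eta$ and $\hat q$, and contracts the supremum norm by the factor $2B/(\alpha+2B)$. Its fixed point solves (A.2) and increases with $\hat q$.

For general $\hat q$, apply this to $\min(\hat q,k)$ and let $k\to\infty$ by monotone convergence. Dropping $-\eta^2$ in (A.2) gives the bounds on $\nu$. By Doob's inequality it also gives $\sup_{s\le T}\nu_s\in L^4$. Define
$$\chi_t=\kappa\,\mathbb E\Big[\int_t^\infty e^{-\int_t^s(\delta+\nu)}ds\,\Big|\,\mathcal K_t\Big]\le\frac{\kappa}{\delta+\nu_0}=\nu_0 .$$
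Since $0\le\chi\le\nu$, the response stays in $[0,1]$.

Let $V=\nu x^2-2\chi\xi x$. By independence, $\mathcal K$-martingales remain martingales in $\mathcal K\vee\mathcal F^i$ and have zero covariation with $w^i$. Itô's formula shows that the drift of $V$, minus $\delta V$, plus the integrand on the left of (A.1), equals
$$h^2+(\kappa-\chi^2)\xi^2+\sigma^2\nu.$$
Itô's formula for $|x|^3$ gives $\sup_{s\le T}|x_s|\in L^3$. Hence $\sup_{s\le T}|V_s|\in L^1$. The drift is also integrable, so the local martingale part of $V$ is a martingale. Since $\mathbb E|V_s|\le C(1+s)$, discounting and integrating over $[t,\infty)$ proves (A.1). ∎

**Lemma 2.** *Let $\rho$ be the response to $\hat q$. Let $Q$ be a deterministic pressure with coefficients $\nu^Q,\chi^Q$, and let $\rho^Q\in[0,1]$ solve $\dot\rho^Q=-\nu^Q\rho^Q+\chi^Q$. For constant $Q$ one may take $\rho^Q=\Gamma(Q)$. Put $F=\rho-\rho^Q$. For $t_0\le t$ and $A\in\mathcal K_{t_0}$,*
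$$\mathbb E[1_AF_t^\pm]\le e^{-\nu_0(t-t_0)}\mathbb E[1_AF_{t_0}^\pm]+\frac\beta{\nu_0}\int_{t_0}^\infty e^{-\nu_0|t-s|}\,\mathbb E[1_A(Q_s-\hat q_s)^\pm]\,ds. \tag{A.3}$$
*If $\hat q$ is deterministic and $\hat q_0=0$, then*
$$|\rho_t-\Gamma(\hat q_t)|\le\frac{5\beta}{\nu_0^2}\,\sup_{s\ge0}e^{-\nu_0|t-s|/2}|\hat q_s-\hat q_t|. \tag{A.4}$$

**Proof.** The differences $D=\nu^Q-\nu$ and $G=\chi-\chi^Q$ have drifts
$$(\delta+\nu+\nu^Q)D-\beta(Q-\hat q)\qquad\text{and}\qquad(\delta+\nu)G-\chi^QD .$$
They grow at most polynomially in $L^1$, so these linear equations can be solved backward from infinity. This gives
$$D_t^\pm\le\beta\,\mathbb E\Big[\int_t^\infty e^{-2\nu_0(s-t)}(Q_s-\hat q_s)^\pm ds\,\Big|\,\mathcal K_t\Big] \tag{A.5}$$
and $G_t^\pm\le\nu_0\mathbb E[\int_t^\infty e^{-\nu_0(s-t)}D_s^\pm ds\,|\,\mathcal K_t]$. Therefore
$$D_t^\pm+G_t^\pm\le2\beta\,\mathbb E\Big[\int_t^\infty e^{-\nu_0(s-t)}(Q_s-\hat q_s)^\pm ds\,\Big|\,\mathcal K_t\Big].$$
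Now solve $\dot F=-\nu F+\rho^QD+G$ forward from $t_0$. Fubini's theorem gives (A.3).

For (A.4), take $t_0=0$ and the constant $Q=\hat q_t$. Since $|\Gamma'|\le\beta/\kappa\le\beta/\nu_0^2$, we have $|F_0|\le\beta\nu_0^{-2}|\hat q_t-\hat q_0|$. The integral term contributes the remaining $4\beta/\nu_0^2$. ∎

**Lemma 3.** *Assume A2. Suppose that $\omega_i$ is independent of $(\mathcal K_\infty,(x^j)_{j\ne i})$ and that $u^i$ is $\mathcal K\vee\mathcal F^i$-progressive. Suppose that the regret of agent $i$ against $\mathcal K\vee\mathcal F^i$-progressive deviations is at most $\epsilon$ at all times $t\le T$. Let $\rho,n^i$ correspond to $\hat q_t=\mathbb E[q_t|\mathcal K_t]$. Then*
$$x^i_t=\rho_t\xi_i+n^i_t+e^i_t,\qquad \sup_{t\le T}\|e^i_t\|_2^2\le C\Big(\epsilon+\frac{1+T}N\Big). \tag{A.6}$$

**Proof.** Let $q^{-i}$ be the pressure (1) with the term $x^i/N$ deleted. Consider any control of agent $i$ in the stated class whose state $x$ has bounded fourth moments. The pressure it produces differs from $q^{-i}_s$ by at most $Cs/N$ in $L^2$. In particular $\|\mathbb E[q^{-i}_s|\mathcal K_s]-\hat q_s\|_2\le Cs/N$. By independence,
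$$\mathbb E[q_s^{-i}x_s^2]=\mathbb E\big[\mathbb E[q^{-i}_s|\mathcal K_s]\,x_s^2\big].$$
So replacing the true pressure by $\hat q$ changes the continuation cost at time $t$ by at most $C(1+t)/N$.

Apply this to the given control, and to the deviation that uses $v=-\nu x+\chi\xi$ from time $t$ on. The state under this deviation is a combination of $x_t$ and $\xi$ with coefficients in $[0,1]$, plus a conditionally Gaussian term of variance at most $\sigma^2/(2\nu_0)$. Its fourth moments are therefore uniformly bounded, and the deviation is admissible. By (2) and (A.1), the given control satisfies
$$[h]_t^2\le2\beta\epsilon+C(1+t)/N\qquad(t\le T).$$
Finally, $\dot e^i=-\nu e^i+h$ and $e^i_0=0$, so $\|e^i_t\|_2\le\int_0^te^{-\nu_0(t-s)}\|h_s\|_2\,ds$. Splitting this integral into unit intervals proves (A.6). ∎

**Lemma 4.** *Consider a sampled family with horizon $H$. Let $\rho$ be the response to $\bar q_t=\mathbb E[q_t|\mathcal G_t]$, and put*
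$$m_t=\mathbb E[p_t|\mathcal P],\qquad Y_N(\tau)=\frac{\bar\xi}{yT_N}\int_0^{\tau T_N}\rho_s\,ds,\qquad Z_N=\frac1{\sigma_0\sqrt N}\sum_{i\notin S}(\xi_i-\bar\xi).$$
*Uniformly for $t=\tau T_N\le HT_N$,*
$$x^{(N)}_t=\bar\xi\rho_t+o_2(1),\qquad m_t=\mu yT_N\big(Y_N(\tau)-\tau+o_2(1)\big), \tag{A.7}$$
$$p_t=m_t+\varsigma Y_N(\tau)Z_N+o_2(1),\qquad \mathbb E[q_t|\mathcal P]=\Psi(m_t,Y_N(\tau))+o_2(1). \tag{A.8}$$

**Proof.** Apply Lemma 3 with $\mathcal K=\mathcal G$ to each $i\notin S$. The response $\rho$ is the same for all of these agents, and $\|e^i_t\|_2\le\epsilon_N$ with $\epsilon_N\to0$. The panel contributes $o_2(1)$ to $x^{(N)}_t$ by A2. Averaging (A.6), and then integrating, gives (A.7).

Conditionally on $\mathcal P$, the triples $(\xi_i,n^i,e^i)$, $i\notin S$, are independent, and the panel's states are known. Each $\int_0^tn^i$ is conditionally centered, with variance at most $\sigma^2t/\nu_0^2$. Thus $p_t-m_t$ is the sum of three terms:

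- The initial temperatures contribute exactly $\varsigma Y_N(\tau)Z_N$, by (5).
- The processes $n^i$ contribute at most $C\sqrt{t/N}$ in $L^2$.
- The conditionally centered errors $e^i$ contribute at most $\mu t\epsilon_N/\sqrt N$ in $L^2$.

The last two terms vanish because $t=O(\sqrt N)$. The variable $Z_N$ is independent of $\mathcal P$ and converges to $Z$ in law with bounded second moments, hence in the Wasserstein-1 distance. Since $Y_N\le H\bar\xi/y$, the last formula follows. ∎

The final lemma bounds the regret from above. It requires only admissibility of the deviation.

**Lemma 5.** *Let $\hat q$ be a deterministic pressure, and let $\mathcal H$ be $\mathcal F^i$ or $\mathcal F$. Suppose that $v=v^i$ is $\mathcal H$-progressive, and that $v$ and all states have eighth moments of at most polynomial growth. Put $h=v+\nu x-\chi\xi$ and $\tilde q_s=\mathbb E[q_s|\mathcal H_s]$. The regret of agent $i$ at time $t$ against $\mathcal H$-progressive deviations is at most*
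$$C\Big([(1+\nu)h]_t^2+[(\tilde q-\hat q)x]_t^2+N^{-2}[(1+\tilde q)x^2]_t^2\Big). \tag{A.9}$$

**Proof.** We omit the subscript $t$. A deviation has state $x+\zeta$, where $\zeta$ is absolutely continuous and vanishes up to time $t$. Let $\tilde q'$ be its conditional pressure, and let $\Theta=(\tilde q-\tilde q')^+$. Then
$$\Theta\le\min(\tilde q,\Delta),\qquad \Delta_s=\frac\mu N\int_t^s|\zeta|,\qquad[\Delta]\le\frac{2\mu}{\delta N}[\zeta],$$
the last bound being Young's convolution inequality. Since $\tilde q'\ge\tilde q-\Theta\ge0$,
$$\tilde q'(x+\zeta)^2-\tilde qx^2\ge2\hat qx\zeta-2|\tilde q-\hat q||x\zeta|-2\Theta|x\zeta|-\Delta x^2 .$$
Put $c=\kappa\delta/(8\beta\mu)$. Separating the cases $|x|\le cN$ and $|x|>cN$ gives
$$\Theta|x|\le cN\Delta+\tilde qx^2/(cN).$$

By (3), the process $\lambda=\nu x-\chi\xi$ has drift $\delta\lambda+\nu h-\kappa(x-\xi)-\beta\hat qx$. Integrating $d(e^{-\delta s}\lambda\zeta)$ yields
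$$\langle v\dot\zeta+\kappa(x-\xi)\zeta+\beta\hat qx\zeta\rangle=\langle h(\dot\zeta+\nu\zeta)\rangle .$$
The boundary term vanishes because admissibility gives $\|\zeta_s\|_2=O(e^{\delta s/3})$. Hence the deviation changes the continuation cost in (2) by at least
$$[\dot\zeta]^2+\frac\kappa2[\zeta]^2-2[h][\dot\zeta]-C\Big([\nu h]+[(\tilde q-\hat q)x]+\frac1N[(1+\tilde q)x^2]\Big)[\zeta].$$
Minimizing over the two numbers $[\dot\zeta]$ and $[\zeta]$ proves the lemma. ∎

## Appendix B. Proof of the collapse theorem

**Proof of Theorem 1.** We use the notation of Lemma 4 and put $L=N^{1/4}$. Since $Y_N(t/T_N)$ is $\mathcal G_t$-measurable, (6), (A.7) and (A.8) give, uniformly for $t=\tau T_N\le HT_N$,
$$\bar q_t\ge\mu yT_N\big(|Y_N(\tau)-\tau|-o_2(1)\big),\qquad \bar q_t\ge q^*Y_N(\tau)-o_2(1). \tag{B.1}$$

i) By (A.7), it suffices to study $Y_N$. Its derivative is $\rho/\Gamma(q^*)\in[0,\bar\xi/y]$, which gives tightness. It also shows that $Y_N(s/T_N)$ varies by $o(1)$ as $s$ runs over an interval of length $2L$.

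Fix $\theta>0$ and $\tau\in(0,H)$. Put $t=\tau T_N$, $t_0=t-L$ and
$$A=\{|Y_N(t_0/T_N)-\tau|>\theta/2\}\in\mathcal G_{t_0}.$$
For each constant $Q$, the first bound in (B.1) gives $\mathbb E[1_A(Q-\bar q_s)^+]\to0$ uniformly for $|s-t|\le L$. For other $s$, this quantity is at most $Q$. By (A.3), $\mathbb E[1_A(\rho_t-\Gamma(Q))^+]\to0$. Letting $Q\to\infty$ gives $\mathbb E[1_A\rho_t]\to0$.

For large $N$, $A$ contains $\{|Y_N(\tau)-\tau|>\theta\}$. By dominated convergence in $\tau$,
$$\mathbb E\int_0^HY_N'(\tau)\,1\{|Y_N(\tau)-\tau|>\theta\}\,d\tau\to0. \tag{B.2}$$

Repeat the argument with $A=\{Y_N(t_0/T_N)>1+\theta/2\}$, $Q=(1+\theta/4)q^*$ and the second bound in (B.1). With $c_\theta=\Gamma(Q)/\Gamma(q^*)<1$, we obtain
$$\mathbb E\int_0^H(Y_N'(\tau)-c_\theta)^+\,1\{Y_N(\tau)>1+\theta\}\,d\tau\to0. \tag{B.3}$$

Let $Y$ be a limit in law. By Skorokhod's representation and passage to a subsequence, we may assume that, almost surely, $Y_N\to Y$ uniformly and both integrals tend to zero for all rational $\theta>0$.

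By (B.2), $Y$ is constant on each compact interval on which $Y(\tau)\ne\tau$. Thus $Y(\tau)-\tau$ starts at zero and has slope $-1$ wherever it is nonzero. It cannot become positive, and once negative it stays negative. Hence $Y(\tau)=\min(\tau,\tau_0)$ for some $\tau_0\in[0,H]$. By (B.3), $Y$ cannot have slope one on an interval where $Y>1$. Therefore $\tau_0\le1$.

ii) Let $t=\tau T_N$ with $1<\tau<H$. By (i), $\mathbb P(Y_N(\tau)\le(1+\tau)/2)\to1$. So (B.1) gives $\mathbb E(Q-\bar q_s)^+\to0$ for each constant $Q$, uniformly for $|s-t|\le L$.

By (A.3), $\rho_t\to0$ in probability. By (A.5), and because $\nu^Q\to\infty$ as $Q\to\infty$, we have $\int_{t-s}^t\nu\to\infty$ in probability for each fixed $s>0$. Dominated convergence gives
$$\mathbb E(n^i_t)^2=\sigma^2\,\mathbb E\int_0^te^{-2\int_{t-s}^t\nu}\,ds\to0 .$$
Now apply (A.6).

iii) Here $m_t=\mathbb Ep_t$, which is Lipschitz uniformly in $N$ by A2. The family has every horizon. Put $c=\mu y(1-1/\tau)/2$. By (i) and (A.7), for large $N$,
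$$m_t\le-ct \tag{B.4}$$
for all $t\in[\tau T_N,\tau T_N+1]$.

Let $t\ge\tau T_N$ be any time at which (B.4) holds. If agent $i$ switches to $v_s=-\sqrt t\,x_s$ at time $t$, then
$$\|x_s\|_4^2\le C\big(e^{-2\sqrt t(s-t)}+t^{-1/2}\big),$$
and the pressure is at most $Cs$ in $L^2$. The continuation cost of this deviation is at most $C\sqrt t$. Since $\mathcal R_t\le1$, the actual control satisfies
$$\int_t^{t+1}\mathbb E[q_s(x^i_s)^2]\,ds\le C\sqrt t .$$

On the other hand, Jensen's inequality and independence give
$$\mathbb E[q_s|\mathcal F^i_s]\ge|m_s|-\frac\mu N\Big|\int_0^s(x^i-\mathbb Ex^i)\Big| .$$
For $s\in[t,t+1]$, the right side is at least $ct/2$ outside an $\mathcal F^i_s$-measurable event of probability at most $CN^{-4}$, by A2 and Markov's inequality. That event contributes at most $CN^{-2}$ to $\mathbb E(x^i_s)^2$. Hence
$$\int_t^{t+1}\mathbb E(x_s^i)^2ds\le C(t^{-1/2}+N^{-2}). \tag{B.5}$$

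Averaging over $i$ gives $m_{t+1}-m_t\le-\mu y+o(1)\le-c$, uniformly in such $t$. So (B.4) holds at $t+1$. By induction, (B.4) and (B.5) hold for all $t\ge\tau T_N$. ∎

## Appendix C. Proofs of the results of Section 4

We first record two facts.

For a desirable fixed point, $\dot p^\circ$ is bounded and tends to zero. By (A.4), $\Gamma(|p^\circ_t|)\to y/\bar\xi$. Hence $p^\circ_t\to\iota q^*$ for a sign $\iota\in\{-1,1\}$, and $\nu$ is bounded.

Next, consider a decentralized family with uniformly bounded eighth moments, and deterministic pressures $\hat q_s\le Cs$. Deleting one agent from (1) shows that $\|\mathbb E[q_s|\mathcal F^i_s]-\mathbb Eq_s\|_4\le Cs/N$. By Lemma 5, the family has every horizon $H<H'$ provided that
$$\sup_{i,s}\|(1+\nu_s)h^i_s\|_2\to0,\qquad\sup_{s\le H'T_N}|\mathbb Eq_s-\hat q_s|\to0. \tag{C.1}$$
Indeed, times beyond $H'T_N$ contribute to (A.9) only a polynomial in $N$ multiplied by $e^{-\delta(H'-H)T_N}$.

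**Proof of Theorem 2.** i) Fix $H<H'<1$. On $\{m>0\}$, the function $\Psi$ is smooth and even in $Y$, and $\partial_m\Psi>0$. So $m^*$ is smooth on $[0,1)$, with $m^*(0)=q^*$ and zero derivative at $0$. Choose a compactly supported smooth function $\phi$ on $[0,\infty)$ that equals $\iota(m^*-q^*)$ on $[0,H']$.

Take $\hat q=|p^\circ|$, and let the agents follow
$$x^i_t=\rho_t\xi_i+n^i_t+k_t,\qquad k_t=\frac{\phi'(t/T_N)}{\mu T_N}.$$
Then $k_0=0$, $h=\dot k+\nu k=O(N^{-1/2})$ and $\|x^{(N)}_t-\bar x_t\|_2=O(N^{-1/2})$. Define $Y_N$ from this $\rho$. The computation in Lemma 4, with no random error term, gives
$$\mathbb Eq_t=\Psi\big(p_t^\circ+\phi(t/T_N),\,Y_N(t/T_N)\big)+o(1)$$
uniformly for $t\le H'T_N$. Also $Y_N(\tau)\to\tau$ uniformly on $[0,H']$, because $\bar\xi\rho_t\to y$.

Take any sequence of times $t\le H'T_N$. Along a bounded subsequence, the right side is $|p^\circ_t|+o(1)$. Along a subsequence with $t\to\infty$ and $t/T_N\to\tau$, it tends to $\Psi(\iota m^*(\tau),\tau)=q^*$, and so does $|p_t^\circ|$. This proves (C.1).

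ii) Fix $N$. The nonnegative functions that vanish at $0$ and have Lipschitz constant at most $\mu(\bar\xi+\sigma_0)$ form a convex set, compact under locally uniform convergence. Given $\hat q$ in this set, let $\rho$ be its response and $R_t=\int_0^t\rho$. Map $\hat q$ to
$$t\mapsto\mu\,\mathbb E\big|\bar\xi R_t-yt+\sigma_0R_tZ/\sqrt N\big| .$$
This map preserves the set, and it is continuous by (A.3). The Schauder–Tychonoff theorem provides a function $\hat q$ that it leaves fixed.

Let every agent use the best response to this $\hat q$. Then $h=0$, and the computation in Lemma 4 gives (C.1) for every $H'$.

iii) We separate time scales, as in low gain integral control [11], with an estimate that also accounts for the agents' anticipation. In Lemma 4, $m$, $\bar q$, $\rho$ and $Y_N$ are now deterministic. The functions $m$ and $\bar q$ are Lipschitz on $[0,\infty)$, uniformly in $N$. Put
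$$\gamma=\frac{\mu\beta\bar\xi}{\nu_0^3}\le\frac1{32},\qquad f_t=\mu\big(\bar\xi\,\Gamma(\bar q_t)-y\big),\qquad W_t=\sup_{s\ge0}e^{-\nu_0|t-s|/2}|\dot m_s| .$$
The estimates below are uniform for $t\le H''T_N$, for any $H''<H$. Times with $|s-t|>N^{1/4}$ contribute $o(1)$ to each weighted supremum.

By (A.8), and since $\Psi$ is 1-Lipschitz in $m$ and Lipschitz in $Y$,
$$\sup_s e^{-\nu_0|t-s|/2}|\bar q_s-\bar q_t|\le2W_t/\nu_0+o(1).$$
By (A.7), $\dot m_t=\mu(\bar\xi\rho_t-y)+o(1)$. So (A.4) and $|\Gamma'|\le\beta/\nu_0^2$ give
$$|\dot m_t-f_t|\le10\gamma W_t+o(1),\qquad e^{-\nu_0|t-s|/2}|f_s-f_t|\le2\gamma W_t+o(1).$$
Since $W_s\le e^{\nu_0|t-s|/2}W_t$, these bounds imply $W_t\le|f_t|+12\gamma W_t+o(1)$. Hence $W_t\le\frac85|f_t|+o(1)$, and
$$|\dot m_t-f_t|\le\tfrac12|f_t|+o(1). \tag{C.2}$$

Now restrict to $t\le\tau T_N$, with $\tau<\min(1,H)$. By Theorem 1(i), $Y_N(t/T_N)$ stays below a constant less than one for large $N$. So $M_t=m^*(Y_N(t/T_N))$ is bounded away from zero, and $\dot M_t=O(1/T_N)$.

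Fix a small $\theta>0$. By (A.8), (C.2) and the strict monotonicity of $\Psi$, there is $c>0$ such that, for large $N$,
$$\dot m_t\ge c\ \text{ if }\ 0\le m_t\le M_t-\theta,\qquad \dot m_t\le-c\ \text{ if }\ m_t\ge M_t+\theta .$$
Since $m_0=0$, the function $m$ enters the band $|m_t-M_t|\le\theta$ within a time bounded independently of $N$, and stays in it. In the band, $|f_t|\le C\theta+o(1)$, so $|\bar\xi\rho_t-y|\le C\theta+o(1)$ by (C.2). As $\theta$ is arbitrary, (A.7) proves (7).

For a fixed point, the same estimates hold on $[0,\infty)$ with $m=p^\circ$, $\bar q=|p^\circ|$, $M=q^*$ and no error terms. Thus $\bar x_t\to y$. ∎

**Proof of Corollary 1.** Let $|\xi_i|\le B$. Given a path $x$ of agent $i$, let $\tilde x$ be its projection onto $[-B-1,B+1]$. Projection does not increase $|\dot x|$ or $x^2$, and it lowers $(x-\xi)^2$ by at least $2|x-\tilde x|$. It raises the pressure at time $t$ by at most $(\mu/N)\int_0^t|x-\tilde x|$. So it changes the pathwise cost in (2) by at most
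$$\Big(-2\kappa+\frac{\beta\mu(B+1)^2}{\delta N}\Big)\int_0^\infty e^{-\delta t}|x-\tilde x|\,dt .$$
The coefficient is negative for large $N$. Equilibrium costs are finite, because the constant path has finite cost. Hence every exact equilibrium has $|x^i|\le B+1$, which gives A2.

For existence we use distributional strategies, as in [9]. Put $C_0=\beta\mu B^2(B+1+y)/\delta^2$. Let $\mathcal X$ be the set of absolutely continuous paths with $|x|\le B+1$ and $\int_0^\infty e^{-\delta t}\dot x^2dt\le C_0$. It is compact under locally uniform convergence. Let each agent choose a law on $\mathcal X$ under which $x_0$ is distributed as $\xi_i$. These laws form a nonempty compact convex set, and each can be realized as a function of $(\xi_i,U_i)$.

The cost is affine in the agent's own law. It is the sum of a jointly continuous term and a lower semicontinuous term that depends on that law alone. So the best response correspondence has nonempty convex values and a closed graph. The Kakutani–Fan–Glicksberg theorem [3] gives an equilibrium of this restricted game.

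Its controls are admissible, since comparison with freezing the path at time $t$ gives $[\dot x]_t^2\le C(1+t)$. It is also an equilibrium of the full game. Any deviation can first be projected as above. Any resulting path with energy above $C_0$ can then be replaced by the constant path, whose cost is at most $C_0$. Neither step raises the cost. ∎

**Proof of Theorem 3.** i) The states are i.i.d. with mean $\bar x$ and bounded moments. Hence $\|q_s-|p_s^\circ|\|_4\le Cs/\sqrt N$. Apply Lemma 5 with $\mathcal H=\mathcal F$, $\hat q=|p^\circ|$ and $h=0$.

ii) The family has horizon $H$, so Lemma 4 applies with deterministic $\rho$, $m$ and $Y_N$. Suppose that $Y_N\to\min(\tau,\tau_0)$ along a subsequence, with $\tau_0\in(0,H]$. Fix $0<\tau_1<\tau_0$. The mean value theorem gives times $t=t(N)\in[\tau_1T_N/2,\tau_1T_N]$ with $\rho_t\to\Gamma(q^*)$.

Apply Lemma 3 to agent 1 again, now with $\mathcal K=\bigvee_{j\ge2}\mathcal F^j$. Call the resulting pressure and response $q^\sharp$ and $\rho^\sharp$. The state $x^1_t$ is independent of $\mathcal K_\infty$. Conditioning its two representations (A.6) on $\mathcal K_\infty$ therefore gives
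$$\rho^\sharp_t=\rho_t+o_2(1)=\Gamma(q^*)+o_2(1). \tag{C.3}$$

Let $Z_N'$ be $Z_N$ without its first term, so that $Z'_N$ is $\mathcal K_0$-measurable. By (A.8),
$$q_s^\sharp=|m_s+\varsigma Y_N(s/T_N)Z'_N|+o_2(1)\qquad(s\le HT_N).$$
For $\Lambda>0$, let $A=\{Z_N'\ge\Lambda\}$ if $m_t\ge0$, and $A=\{Z_N'\le-\Lambda\}$ otherwise. On $A$, for $|s-t|\le N^{1/4}$,
$$q_s^\sharp\ge c\Lambda-C|s-t|-o_2(1),$$
where $c$ and $C$ do not depend on $\Lambda$.

Use (A.3) with $t_0=0$ and $Q=2q^*$, insert (C.3), and divide by $\mathbb P(A)\to\mathbb P(Z\ge\Lambda)>0$. In the limit,
$$\Gamma(q^*)-\Gamma(2q^*)\le\frac\beta{\nu_0}\int_{\mathbb R}e^{-\nu_0|s|}\,(2q^*+C|s|-c\Lambda)^+ds .$$
This fails for large $\Lambda$. Hence $\tau_0=0$. If $\mu\le\mu_0$, that conclusion contradicts (7), so no such family exists.

iii) Let $\nu,\chi,\rho$ correspond to $\hat q=|p^\circ|$. The function $\psi_t=\int_t^\infty e^{-\int_t^s\nu}ds$ is bounded above and away from zero, and $\dot\psi=\nu\psi-1$. Put $\theta=N^{-1/2}$. Each agent computes
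$$\tilde\xi_i=\xi_i-x^{(N)}_0+\bar\xi,\qquad e^i_t=x^i_t-\rho_t\tilde\xi_i,\qquad \ell^i_t=\int_0^te^i_s\,ds+\psi_te^i_t,$$
and applies
$$v^i=-\nu x^i+\chi\tilde\xi_i-\theta\ell^i/\psi .$$
Then $e^i_0=x^{(N)}_0-\bar\xi$, and
$$de^i=(-\nu e^i-\theta\ell^i/\psi)\,dt+\sigma\,dw^i,\qquad d\ell^i=-\theta\ell^i\,dt+\sigma\psi\,dw^i .$$
The population averages $e^{(N)}$ and $\ell^{(N)}$ solve the same equations, driven by $N^{-1}\sum_iw^i$. Uniformly in time,
$$\|\ell^i\|_8\le C\theta^{-1/2},\quad\|x^i\|_8\le C,\quad\|\ell^{(N)}\|_8\le C(N\theta)^{-1/2},\quad\|e^{(N)}\|_8\le CN^{-1/2}.$$

The $\tilde\xi_i$ average exactly to $\bar\xi$. Therefore
$$x^{(N)}-\bar x=e^{(N)},\qquad p-p^\circ=\mu\big(\ell^{(N)}-\psi e^{(N)}\big).$$
The first identity gives the tracking bound. Also $h^i=-\chi(x_0^{(N)}-\bar\xi)-\theta\ell^i/\psi$ has $L^2$ norm at most $C\theta^{1/2}$. Lemma 5 with $\mathcal H=\mathcal F$ now gives, for all $t$,
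$$\mathcal R^{\rm inf}_t\le C\big(\theta+(N\theta)^{-1}+N^{-2}\big)\le CN^{-1/2}.\qquad∎$$
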